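# How Many Sites Neighbor-Joining Needs to Build a Yule–Harding Tree

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Erdős, Steel, Székely, and Warnow showed that a random evolutionary tree on $n$ leaves can be recovered from polylogarithmically many sites. They compared their method with neighbor-joining, for which only a bound in terms of the diameter was available. We determine how neighbor-joining performs on Yule–Harding trees under the Neyman 2-state model, when saturated distances are truncated at a multiple of the logarithm of the sequence length. Suppose that every edge has a fixed mutation probability $g$ and that there are $(1-2g)^{-2\alpha\log n}$ sites, where $\alpha>0$. With high probability, the method misses a positive fraction of the edges if $\alpha<4$, misses $n^{\phi(\alpha-2)+o(1)}$ edges if $4\le\alpha<6.311\ldots$, and misses none if $\alpha>6.311\ldots$. Here $\phi(t)=t-1-t\log(t/2)$. The diameter bound asks for $\alpha>8.622\ldots$. Our upper bounds hold for arbitrary mutation probabilities in a fixed interval $[f,g]$.

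## 1. INTRODUCTION

Evolutionary trees are inferred from sequences of limited length, so a basic measure of a reconstruction method is the number $k$ of sites that it needs for $n$ species. Erdős, Steel, Székely, and Warnow [7] proved that, for mutation probabilities in a fixed interval $[f,g]$, their dyadic closure method recovers a random tree when $k$ is a power of $\log n$. They set this against neighbor-joining [16, 17], the most widely used distance method. For that method, Atteson's theorem [1] shows that

$$k>\frac{c\log n}{f^2(1-2g)^{2\,\mathrm{diam}(T)}}\tag{1}$$

sites suffice, where $c$ is a constant. They cautioned that this only compares guarantees, because neighbor-joining had not been analyzed on random trees [7, Section 6.3].

We carry out this analysis for the Yule–Harding distribution, and find exactly how far the exponent in (1) can be lowered. We use the Neyman 2-state model and the usual corrected distances, with saturated values truncated at $O(\log k)$. Write $k=(1-2g)^{-2\alpha\log n}$. A Yule–Harding tree has height about $4.311\log n$ [6] and twice that diameter, so (1) asks for $\alpha>8.622\ldots$. When every edge has mutation probability $g$, we show that there are two thresholds, both smaller:

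- Neighbor-joining recovers all but $o(n)$ edges when $\alpha>4$, and not when $\alpha<4$.
- It recovers the whole tree when $\alpha>6.311\ldots$, and not when $\alpha<6.311\ldots$.

Between the thresholds we find the exponent of the number of missed edges. The positive results hold for all mutation probabilities in $[f,g]$, so the thresholds are exact in the worst case over that interval. In particular, the gap between dyadic closure and neighbor-joining suggested in [7] is real.

The reason is as follows. Neighbor-joining chooses pairs with the help of the row averages of the distance matrix. A row average is dominated by typical leaves, which lie about $2\log n$ edges from the root. For a leaf $t\log n$ edges from the root, it is therefore reliable when $t+2<\alpha$. When $t+2>\alpha$ it is nearly constant, and the method is reduced to joining close pairs, which need not be neighbors. Distances between two outlying leaves may be unreliable in either case. We show that they do little harm, because the method works inward from the outlying leaves and halves their weight at each join.

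The closest earlier lower bound is the signal-to-noise analysis of Lacey and Chang [12], which indicates that polynomially many sites are insufficient on caterpillar trees. Their trees have linear diameter, whereas (1) is already polynomial on Yule–Harding trees (see also [8]). Mihaescu, Levy, and Pachter [13] weakened Atteson's sufficient condition, and observed in simulations that the method succeeds well before his condition holds. Gascuel and Steel [10] studied independent errors in the distances. Other methods need only $O(\log n)$ sites when the edge lengths are discretized and below a critical value [5, 15]. We know of no earlier polynomial lower bound for neighbor-joining on Yule–Harding trees, and of no improvement to the exponent in (1) for these trees.

Section 2 contains definitions, and Section 3 the facts that we need about tree shape. We prove the lower bounds in Section 4 and the upper bounds in Section 5. Section 6 combines them and compares the methods.

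## 2. DEFINITIONS

**Notation.** Logarithms are natural unless a base is shown. We write *whp* for "with probability tending to 1 as $n\to\infty$." Error terms may depend on fixed parameters, but are uniform over leaves, clusters, and stages of the algorithm. Put

$$\phi(t)=t-1-t\log(t/2).$$

Then $\phi'(t)=-\log(t/2)$, so $\phi$ has the unique maximum $\phi(2)=1$. Its zero in $(2,\infty)$ is $c^*=4.311\ldots$.

**Definitions.** (I) *Trees.* A *Yule–Harding tree* $T$ is grown from a single vertex, the root, by giving two children to a uniformly chosen leaf, $n-1$ times. The leaves are labeled at random. Equivalently, the two subtrees of the root have $a$ and $n-a$ leaves, with $a$ uniform on $\{1,\dots,n-1\}$, and given $a$ they are independent Yule–Harding trees. The tree to be reconstructed is obtained by suppressing the root. We keep the root for the analysis.

The *level* $|v|$ of a vertex is its number of edges from the root. The set of leaves below $v$ is a *clade*. We denote it by $v$ as well, and its size by $N_v$. Single leaves count as clades. The last common ancestor of leaves $i,j$ is $i\wedge j$, and the path between them is $P(i,j)$.

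(II) *The Neyman 2-state model.* Fix $0<f\le g<1/2$. Each edge $e$ of the unrooted tree has a mutation probability $p(e)\in[f,g]$, which may be chosen after seeing $T$. A *site* assigns a uniform state $\xi_v=\pm1$ to each vertex, the state changing across the edges independently with these probabilities. We observe $k$ independent sites at the leaves.

Put $\lambda=-\log(1-2g)$, and give $e$ the length $-\log(1-2p(e))/\lambda$. These lengths lie in $[\ell_0,1]$ for a constant $\ell_0>0$. Place the root at the midpoint of its edge. Let $D$ be the resulting path distance, and let $\rho(v)\le|v|$ be the distance from the root to $v$. Then

$$\theta_{ij}:=\mathbb E[\xi_i\xi_j]=e^{-\lambda D(i,j)}.$$

Throughout the paper we assume, for a fixed $\alpha\ge0$, that

$$k\to\infty,\qquad k=n^{2\lambda\alpha+o(1)}.\tag{2}$$

Polylogarithmic sequence lengths correspond to $\alpha=0$.

(III) *Distances.* Let $\hat\theta_{ij}$ be the average of $\xi_i\xi_j$ over the sites. Up to a scale factor, the usual corrected distance is $-\log\hat\theta_{ij}$. It is undefined when $\hat\theta_{ij}\le0$, so a convention is needed. We allow any nonincreasing function $\psi_k:[-1,1]\to[0,C\log k]$, with $C$ fixed, such that $\psi_k(t)=-\log t$ for $t\ge k^{-1/2}$. We set

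$$d(i,j)=\psi_k(\hat\theta_{ij})/\lambda.\tag{3}$$

For example, one may keep every defined value of $-\log\hat\theta_{ij}$ and replace the undefined ones by $\log k$, which no defined value exceeds. All entries of $d$ lie in $[0,M]$, where $M=(C/\lambda)\log k$. Note that $M\to\infty$ and $M=O(\log n)$.

(IV) *Neighbor-joining.* The method maintains a partition of the leaves into *clusters*, initially singletons. Each cluster $U$ carries a probability measure $\nu_U$ on its leaves. Write $\mathbb E_{UV}$ for the average over independent $i\sim\nu_U$ and $j\sim\nu_V$, and put $d(U,V)=\mathbb E_{UV}\,d(i,j)$. At a *stage* with $m>3$ clusters, the method joins a pair minimizing

$$q(U,V)=\frac1m\Big((m-2)\,d(U,V)-\sum_{Z\ne U}d(U,Z)-\sum_{Z\ne V}d(V,Z)\Big).$$

Ties are broken arbitrarily. The new cluster $U\cup V$ receives the measure $(\nu_U+\nu_V)/2$. The edges of the output tree are the splits that separate a cluster of the run from its complement.

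This is the update rule of [16]. The rule of [17] also subtracts a constant from the distances to the new cluster. That shifts all values of $q$ equally, so the choices are the same. See [9] for background on these weights and on the criterion.

Let $W$ be the number of internal edges of $T$ whose splits are missing from the output. The tree is recovered exactly when $W=0$.

**Theorem 1** (Atteson [1]). *Suppose that all edges of a binary tree have length at least $x$. If each entry of the input matrix differs from the corresponding path distance by less than $x/2$, then neighbor-joining returns that tree.*

At a stage with $m$ clusters, define the probability measure $\omega$ and the *row averages* $r(i)$ by

$$\omega=\frac1m\sum_U\nu_U,\qquad r(i)=\sum_j\omega(j)\,d(i,j).$$

The *mass* of a set $B$ of leaves is $\sum_U\nu_U(B)=m\,\omega(B)$.

**Lemma 1.** *At a stage with $m$ clusters the following hold.*

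(i) *$q(U,V)=\mathbb E_{UV}[d(i,j)-r(i)-r(j)]+O(M/m)$.*

(ii) *Each $\omega(j)$ is at most $1/m$, and the next join changes $\omega$ by at most $2/m$ in the $\ell_1$ norm.*

(iii) *If $B$ has mass $\mu$, its mass never exceeds $\mu$ later. The sum of $\nu_U(B)$ over all present and future clusters is at most $2\mu$.*

*Proof.* The error in (i) equals $(d(U,U)+d(V,V)-2d(U,V))/m$. For (ii), the clusters are disjoint, and the new measure $\omega'$ satisfies $\omega=(1-1/m)\omega'+\nu_{U\cup V}/m$. For (iii), the weight of a leaf is halved whenever its cluster is joined. ∎

## 3. THE SHAPE OF A YULE–HARDING TREE

A Yule–Harding tree has the shape of a random binary search tree with $n$ external nodes. We quote a consequence of the known asymptotics of its profile.

**Theorem 2** (Jabbour-Hattab [11]; Chauvin, Klein, Marckert, and Rouault [3]). *For fixed $t\in(2,c^*)$, whp $T$ has $n^{\phi(t)+o(1)}$ leaves of level at least $t\log n$.*

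We also need some standard first moment estimates.

**Lemma 2.** *Each of the following holds whp.*

(i) *For fixed $t>2$, at most $n^{\phi(t)}\log n$ leaves have level at least $t\log n$. In particular there are none if $t>c^*$, and all levels are at most $5\log n$.*

(ii) *For fixed $1\le t<2$, at most $n^{\phi(t)}\log n$ leaves have level at most $t\log n$.*

(iii) *Every vertex satisfies $N_v\le2^{-|v|/4}\,n\log n$.*

*Proof.* Passing from $j$ to $j+1$ leaves multiplies the expectation of $\sum_{\text{leaves }i}z^{|i|}$ by $1+(2z-1)/j$. For fixed $z\ge1/2$, the final expectation is thus $O(n^{2z-1})$. Taking $z=t/2$ shows that the expected counts in (i) and (ii) are $O(n^{\phi(t)})$. Markov's inequality gives both statements.

If $a$ is uniform on $\{1,\dots,N-1\}$, then $\mathbb E[a^2]\le N^2/3$. Hence $\mathbb E\sum_{|v|=j}N_v^2\le(2/3)^jn^2$. Since $2\sqrt2/3<1$, we get $\mathbb E\sum_v2^{|v|/2}N_v^2=O(n^2)$. Markov's inequality gives (iii). ∎

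**Definition 1.** A *hook* is a six-leaf clade of shape $(y,(x,S))$, where $x,y$ are leaves and $S$ is a balanced four-leaf clade.

Distinct hooks are disjoint. When all edges have length 1, the leaf $x$ is at distance 3 from $y$, but at distance 4 from each leaf of its sibling $S$.

**Lemma 3.** *Whp $T$ contains at least $n/1950$ hooks. For fixed $t\in(2,c^*)$, whp it contains at least $n^{\phi(t)-o(1)}$ hooks whose leaves all have level at least $t\log n$.*

*Proof.* Condition on the tree when it has $n'=\lfloor n/2\rfloor$ leaves. The sizes of the subtrees that grow from these leaves follow a Pólya urn, so they form a uniform composition of $n$ into $n'$ positive parts. Given the sizes, the subtrees are independent Yule–Harding trees.

One specified part equals 6 with probability tending to $2^{-6}$, and two specified parts both do with probability tending to $2^{-12}$. A six-leaf subtree is a hook with probability $\frac25\cdot\frac24\cdot\frac13=\frac1{15}$. By Chebyshev's inequality, from any specified set of $a\to\infty$ of the $n'$ leaves, whp $(1+o(1))a/960$ grow into hooks.

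For the first statement take all $n'$ leaves. For the second, take the leaves given by Theorem 2 with a parameter $t'>t$, and let $t'$ decrease to $t$. ∎

## 4. LOWER BOUNDS

In this section $p(e)=g$ for every edge, so all edges of the unrooted tree have length 1.

**Theorem 3.** *Assume (2) and (3), and let all mutation probabilities equal $g$. If $\alpha<4$, then whp $W\ge n/6000$. If $4\le\alpha<c^*+2$, then whp $W\ge n^{\phi(\alpha-2)-o(1)}$.*

### 4.1. The Row Averages

The weights $\omega$ depend on the data, so we cannot apply a concentration inequality to a single row average. We instead bound the operator norm of the noise by counting four-cycles, as in the theory of quasi-random graphs [4].

**Lemma 4** (Multivariate Berry–Esseen theorem, see [2]). *Let $Y_1,\dots,Y_k$ be i.i.d. centered random vectors in $\mathbb R^4$ with nonsingular covariance $\Sigma$. Let $G$ be a centered Gaussian vector with covariance $\Sigma$. For an absolute constant $C_0$ and every convex set $K$,*

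$$\Big|\mathbb P\Big[k^{-1/2}\sum_sY_s\in K\Big]-\mathbb P[G\in K]\Big|\le C_0\,k^{-1/2}\,\mathbb E\|\Sigma^{-1/2}Y_1\|^3.$$

For fixed $T$, let $\bar d(i,j)$ be the expectation of $d(i,j)$ over the sites.

**Lemma 5.** *Fix $\delta>0$, the tree $T$, and a set $A$ of at least $n^\delta$ leaves. Whp all but $o(|A|)$ leaves $a\in A$ satisfy*

$$\Big|r(a)-\sum_j\omega(j)\,\bar d(a,j)\Big|\le\frac1{10}\quad\text{at every stage with }m\ge n/2000.\tag{4}$$

*Proof.* Let $X$ be the $|A|\times n$ matrix with entries $X_{aj}=d(a,j)-\bar d(a,j)$. Its operator norm satisfies

$$\|X\|^4\le\operatorname{tr}(XX^{\mathsf T}XX^{\mathsf T})=\sum_{a,b\in A}\ \sum_{i,j}X_{ai}X_{aj}X_{bi}X_{bj}.\tag{5}$$

Call $(a,b,i,j)$ *spread* if all six pairwise distances exceed $(\delta/2)\log_2n$. At most $n^{\delta/2}$ leaves lie within this distance of a given leaf. Thus the proportion of quadruples that are not spread is $O(n^{-\delta/2})$. Each contributes at most $M^4$ to (5).

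For a spread quadruple, consider the vector $(\xi_a\xi_i,\xi_a\xi_j,\xi_b\xi_i,\xi_b\xi_j)$ at one site. All six pair correlations are at most $n^{-\delta'}$ for some $\delta'>0$. The expectation of $\xi_a\xi_b\xi_i\xi_j$ is the product of two of them, namely those of a pairing by edge-disjoint paths. The covariance of the vector is therefore $I+O(n^{-\delta'})$. A centered Gaussian with this covariance is within $O(n^{-\delta'})$ of the standard Gaussian in total variation.

It follows from Lemma 4 that the probability that $\hat\theta_{ai},\hat\theta_{aj},\hat\theta_{bi},\hat\theta_{bj}$ lie in four given intervals, possibly unbounded, differs from the product of the four probabilities by $O(k^{-1/2}+n^{-\delta'})$. Now

$$X_{ai}=\int_0^M\big(\mathbf 1[d(a,i)>t]-\mathbb P[d(a,i)>t]\big)\,dt,$$

and the event $d(a,i)>t$ says that $\hat\theta_{ai}$ lies in an interval, because $\psi_k$ is monotone. Expanding the product of four such integrals gives

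$$\mathbb E[X_{ai}X_{aj}X_{bi}X_{bj}]=O\big(M^4(k^{-1/2}+n^{-\delta'})\big).$$

Since $M=O(\log k)$ and $M=O(\log n)$, the expectation of (5) is $o(M^{-4}|A|^2n^2)$. So whp $\|X\|^2\le|A|n/M^2$.

Assume this bound. At a stage with $m\ge n/2000$, Lemma 1(ii) gives $\|\omega\|_2^2\le2000/n$. Hence only $O(|A|/M^2)$ coordinates of $X\omega$ exceed $1/20$ in absolute value. Discard these coordinates at the first stage, and again after every $\lfloor n/(80000M)\rfloor$ joins, as long as $m\ge n/2000$. This is done $O(M)$ times, so $O(|A|/M)=o(|A|)$ leaves are discarded. Between these stages $\omega$ moves by at most $1/(20M)$ in $\ell_1$, which changes each coordinate of $X\omega$ by at most $1/20$. The remaining leaves satisfy (4). ∎

### 4.2. Proof of Theorem 3

Choose $\epsilon\in(0,1)$ so that $t=\alpha-2+5\epsilon$ is less than 2 if $\alpha<4$, and less than $c^*$ otherwise. Call a leaf *remote* if its level is at least $t\log n$. Let $\mathcal H$ be the set of hooks, and $\mathcal H'$ the set of hooks all of whose leaves are remote.

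Condition on a tree satisfying Lemmas 2 and 3. Then $|\mathcal H|\ge n/2000$, and

$$|\mathcal H'|\ge n/2000\ \text{ if }\alpha<4,\qquad|\mathcal H'|\ge n^{\phi(t)-o(1)}\ \text{ otherwise.}$$

Since $\epsilon$ can be arbitrarily small, it suffices to show that whp $W\ge|\mathcal H'|/3$.

Call a hook *regular* if its leaves satisfy (4) and $|d(i,j)-D(i,j)|\le1/10$ for all its leaves $i,j$. The second condition fails with probability $o(1)$, since $k\to\infty$. Apply Markov's inequality and Lemma 5 to each of the two families. Whp all but a fraction $o(1)$ of $\mathcal H$, and all but a fraction $o(1)$ of $\mathcal H'$, are regular. We assume this from now on.

Let $R$ be the expected value of $d$ for two independent uniform sequences.

**Claim 1.** *At a stage with $m\ge n/2000$, each leaf $a$ of a regular hook has $r(a)\le R+1/10$. If $a$ is also remote, then $r(a)\ge R-1/10-o(1)$.*

*Proof of Claim 1.* The variable $\hat\theta_{aj}$ is an average of $k$ independent signs of mean $\theta_{aj}\ge0$, and $\psi_k$ is nonincreasing. Thus $\bar d(a,j)\le R$, which gives the first statement. By Pinsker's inequality, these signs are within $\sqrt k\,\theta_{aj}$ of uniform signs in total variation. Hence

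$$\bar d(a,j)\ge R-M\sqrt k\,\theta_{aj}.\tag{6}$$

Let $a$ be remote. By Lemma 2(ii) and (iii), there is $\delta>0$ such that all but $n^{1-\delta}$ leaves $j$ satisfy $|j|\ge(2-\epsilon)\log n$ and $|a\wedge j|<\epsilon\log n$. For these leaves,

$$D(a,j)\ge|a|+|j|-2|a\wedge j|-1\ge(\alpha+\epsilon)\log n,$$

so (2) and (6) give $\bar d(a,j)\ge R-o(1)$. The other leaves have total $\omega$-measure $O(n^{-\delta})=o(1/M)$. Now use (4). ∎

A hook $(y,(x,S))$ is *open* while $x$ and $y$ are both singleton clusters. The first join involving either leaf *closes* it.

**Claim 2.** *Suppose a hook is closed at a stage with $m\ge n/2000$. Unless this join is between the clusters $\{x\}$ and $S$, the output misses one of the splits given by $S$, $S\cup\{x\}$, and $S\cup\{x,y\}$.*

*Proof of Claim 2.* Suppose that the output has all three splits, and let $U$ be the new cluster. Many other clusters remain, so $U$ and the hook do not cover all the leaves. Compatibility of splits then forces $U$ to be nested with, or disjoint from, each of the three sets.

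This rules out $U=\{x,y\}$, so $U$ contains exactly one of $x,y$. It therefore lies inside the hook, and so it meets $S$. If $y\in U$, then $U$ conflicts with $S\cup\{x\}$. Hence $x\in U$, and comparison with $S$ gives $U=S\cup\{x\}$. ∎

Consider any stage at which at least half of $\mathcal H$ and at least half of $\mathcal H'$ are open. Then $m\ge|\mathcal H|\ge n/2000$, and some regular hook $(y',(x',S'))$ in $\mathcal H'$ is open. By Lemma 1(i) and Claim 1,

$$q(\{x'\},\{y'\})\le3.3-2R+o(1).$$

On the other hand, if $(y,(x,S))$ is any regular hook for which $\{x\}$ and $S$ are clusters, then

$$q(\{x\},S)\ge3.7-2R-o(1).$$

So the method does not join $\{x\}$ and $S$. By Claim 2, every regular hook closed at such a stage costs an edge, and different hooks cost different edges.

These stages continue until more than half of $\mathcal H$ or more than half of $\mathcal H'$ is closed. Therefore $W\ge(1/2-o(1))|\mathcal H'|$. ∎

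## 5. UPPER BOUNDS

We now allow arbitrary mutation probabilities in $[f,g]$.

**Theorem 4.** *Assume (2) and (3), and let all mutation probabilities lie in $[f,g]$. If $4<\alpha<c^*+2$, then whp $W\le n^{\phi(\alpha-2)+o(1)}$. If $\alpha>c^*+2$, then whp $W=0$.*

We divide the run into two phases. The first involves only $o(n)$ leaves, and greatly reduces the mass of the outlying leaves. In the second, this mass is too small to do much damage.

### 5.1. Preparations

The sites enter only through the standard fact that short distances are estimated accurately and long ones do not appear short [7, 14].

**Lemma 6.** *Let $\Lambda=\beta\log n$, where $0<\beta<\alpha$ is fixed. Whp, uniformly over pairs of leaves, $d(i,j)=D(i,j)+o(1)$ if $D(i,j)\le\Lambda$, and $d(i,j)\ge\Lambda-o(1)$ otherwise.*

*Proof.* By Hoeffding's inequality, whp $|\hat\theta_{ij}-\theta_{ij}|\le\sqrt{6(\log n)/k}$ for all pairs. By (2), both this bound and $k^{-1/2}$ are $o(e^{-\lambda\Lambda})$. The statement follows from (3) and the monotonicity of $\psi_k$. ∎

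Fix $\gamma\ne c^*$ with $2<\gamma<\min\{\alpha-2,\,4.4\}$. It suffices to prove that whp

$$W\le n^{\phi(\gamma)+o(1)}\ \text{ if }\gamma<c^*,\qquad W=0\ \text{ if }\gamma>c^*.\tag{7}$$

Put $s=(\gamma-2)/2$, so that $0<s<1.2$. Concavity of the logarithm gives

$$\phi(2+s)-\phi(\gamma)=\int_{2+s}^{2+2s}\log(t/2)\,dt\le s\log(1+3s/4)<s\log2.$$

We can therefore fix $\epsilon\in(0,s/2)$ such that $\gamma+2+\epsilon<\alpha$ and

$$\phi(2+s)-(s-2\epsilon)\log2\le\phi(\gamma).\tag{8}$$

Let $\Lambda=(\gamma+2+\epsilon)\log n$, and define three sets of leaves:

$$B_0=\{i:|i|>(2+\epsilon)\log n\},\quad B_1=\{i:|i|>\gamma\log n\},\quad B_2=\{i:\rho(i)>(2+s)\log n\}.$$

Assume the conclusions of Lemmas 2 and 6. In particular,

$$|B_0|\le n^{\phi(2+\epsilon)}\log n,\quad|B_1|\le n^{\phi(\gamma)}\log n,\quad|B_2|\le n^{\phi(2+s)}\log n,$$

and all entries of $d$ and $D$ are $O(\log n)$. The rest of the proof is deterministic. We fix one complete run of the method.

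**Definition 2.** A clade is *pending* if it is a union of at least two current clusters. A join *breaks* a pending clade if one of the two joined clusters lies inside it and the other outside.

Every clade with at least two leaves starts out pending. It ceases to be pending, permanently, either by becoming a cluster or by being broken.

**Lemma 7.** *If $w$ is pending and none of its subclades has been broken, then some subclade $w'$ of $w$, possibly $w$ itself, has two current clusters as its children.*

*Proof.* Take a minimal pending subclade $w'$. Each child of $w'$ has been a cluster, so it lies within a current cluster. Since $w'$ is a union of at least two current clusters, these are exactly its children. ∎

**Definition 3.** Put $\eta=(\log n)^{-2}$. Suppose that a set $B$ has mass $\mu$ at a chosen starting stage. A cluster present at that stage or later is *$B$-tainted* if $\nu_U(B)>\eta$. A clade is *$B$-marked* if it contains a tainted cluster, or contains a cluster that the run joins to a tainted cluster.

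By Lemma 1(iii), there are at most $2\mu/\eta$ tainted clusters. A cluster lies in $O(\log n)$ clades, so

$$\text{there are }O(\mu\log^3n)\text{ marked clades.}\tag{9}$$

Subclades of unmarked clades are unmarked. From the starting stage on, a join that breaks an unmarked clade involves two untainted clusters.

### 5.2. The First Phase

In this subsection, *tainted* and *marked* refer to $B_1$, starting from the initial stage. Call a clade $v$ *outer* if $\rho(v)\ge(2+2\epsilon)\log n$. The *first phase* consists of the joins made while some unmarked outer clade is pending.

Let $\bar\rho$ be the average of $\rho$ over the leaves. For a vertex $v$, put

$$\Phi(v)=\frac1n\sum_jD(v,j)-\bar\rho.$$

Then $\Phi$ vanishes at the root. Moving down an edge of length $\ell$ to a vertex $w$ changes it by $\ell(1-2N_w/n)$. This has three consequences.

- **(P1)** $\rho(v)-O(\log\log n)\le\Phi(v)\le\rho(v)$.
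- **(P2)** If $v$ is below $w$, then $\Phi(v)-\Phi(w)\le D(v,w)$. Equality holds up to $o(1)$ if $|w|\ge\log n$.
- **(P3)** If $v$ is below $w$, then $\Phi(w)\le\max\{0,\Phi(v)\}$.

The first two follow by summing $N_w/n\le\min\{1,2^{-|w|/4}\log n\}$ along a path. For the third, $N_w$ decreases along a path from the root, so no positive increment is followed by a negative one.

Put $J=|B_0|+\lceil2|B_1|/\eta\rceil+1$. Then $J\le n^{1-\delta}$ for some $\delta>0$. Call a stage *early* if it belongs to the first phase and fewer than $J$ joins have been made.

At an early stage, $\omega$ is within $O(n^{-\delta})$ of the uniform measure, by Lemma 1(ii). If $i\notin B_1$ and $j\notin B_0$, then $D(i,j)\le\Lambda$. Hence

$$r(i)=\bar\rho+\Phi(i)+o(1)\qquad(i\notin B_1).$$

The method maximizes the *score* $\sigma(U,V)=-q(U,V)/2-\bar\rho$. Since $\eta\log n=o(1)$, Lemma 1(i) gives, for untainted clusters at an early stage,

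$$\sigma(U,V)=\tfrac12\,\mathbb E_{UV}\big[\Phi(i)+\Phi(j)-d(i,j)\big]+o(1).\tag{10}$$

**Claim 3.** *At an early stage, untainted clusters $U\ne V$ satisfy*

$$\sigma(U,V)\le\max\Big\{1.2\log n,\ \max_{i\in U,\,j\in V}\Phi(i\wedge j)\Big\}+o(1).$$

*Proof of Claim 3.* Pairs with a leaf in $B_1$ contribute $o(1)$ to (10). Let $i,j\notin B_1$. If $D(i,j)\le\Lambda$, the bracket in (10) is at most $2\Phi(i\wedge j)+o(1)$, by (P2). Otherwise, by (P1) and Lemma 6, it is at most $2\gamma\log n-\Lambda+o(1)\le2.4\log n$. ∎

**Claim 4.** *At an early stage, suppose that no unmarked clade has been broken. If $w$ is unmarked and pending, and $\Phi(w)\ge1.5\log n$, then some pair of clusters has score at least $\Phi(w)-o(1)$.*

*Proof of Claim 4.* Take $w'$ from Lemma 7. Its children are untainted. They contain no leaf of $B_1$, since such a leaf is a tainted singleton. Also $\rho(w')\ge\rho(w)\ge1.5\log n$ by (P1). Any two leaves of $w'$ are therefore at distance at most $2(\gamma-1.5)\log n\le\Lambda$. By (10) and (P2), the children have score $\Phi(w')+o(1)\ge\Phi(w)-o(1)$. ∎

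**Lemma 8.** *The first phase has fewer than $J$ joins, and breaks no unmarked clade.*

*Proof.* Consider an early stage before which no unmarked clade has been broken. Some unmarked outer clade is pending. By (P1) and Claim 4, the pair $U,V$ chosen by the method satisfies

$$\sigma(U,V)\ge(2+2\epsilon-o(1))\log n.\tag{11}$$

Suppose that this join breaks an unmarked clade $w$. Then $U,V$ are untainted, and every $i\wedge j$ with $i\in U$ and $j\in V$ is a proper ancestor of $w$.

If $\Phi(w)<1.5\log n$, then (P3) and Claim 3 give $\sigma(U,V)\le1.5\log n+o(1)$, contradicting (11).

If $\Phi(w)\ge1.5\log n$, then the value of $\Phi$ at the parent of $w$ is at most $\Phi(w)-\ell_0+o(1)$, by (P2). By (P3), the same bound holds at every proper ancestor. Claim 3 gives $\sigma(U,V)\le\Phi(w)-\ell_0+o(1)$, contradicting Claim 4.

By induction, no join at an early stage breaks an unmarked clade, and (11) holds for all these joins. At most $2|B_1|/\eta$ of them involve a tainted cluster. For each of the others, (11) and Claim 3 provide $i\in U$ and $j\in V$ with $\Phi(i\wedge j)>(2+\epsilon)\log n$. Both clusters then meet $B_0$. Such a join reduces the number of clusters meeting $B_0$, so there are at most $|B_0|$ of them.

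Thus fewer than $J$ joins are made at early stages. By the definition of an early stage, these joins make up the whole first phase. ∎

**Lemma 9.** *At the end of the first phase, the mass $\mu$ of $B_2$ is at most $n^{\phi(\gamma)+o(1)}$.*

*Proof.* By Lemma 8, each unmarked outer clade $v$ has been a cluster, and so has each of its subclades. Hence $v$ was assembled exactly as in $T$, and a leaf $i\in v$ now has weight at most $2^{-(|i|-|v|)}$.

Let $i\in B_2$, and let $v$ be the largest outer clade containing $i$. Then $\rho(v)\le(2+2\epsilon)\log n+1$, so

$$|i|-|v|\ge\rho(i)-\rho(v)\ge(s-2\epsilon)\log n-1.$$

By (8), the leaves $i\in B_2$ for which $v$ is unmarked have total mass at most

$$2|B_2|\,n^{-(s-2\epsilon)\log2}\le2n^{\phi(\gamma)}\log n.$$

If $v$ is marked, then either $\{i\}$ is marked, or $i$ lies in an unmarked outer clade with a marked parent. Each such singleton or clade has mass at most 1. Their number is at most three times the number of marked clades, so it is $O(|B_1|\log^3n)$ by (9). ∎

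### 5.3. The Second Phase

We now prove (7), which completes the proof of Theorem 4. Note that $D(i,j)\le(4+2s)\log n\le\Lambda$ for $i,j\notin B_2$. Thus

$$d(i,j)=D(i,j)+o(1)\qquad(i,j\notin B_2).\tag{12}$$

**Case 1: $\gamma>c^*$.** Here $B_1$ is empty and no clade is marked. The first phase therefore breaks no clade. It follows by induction that each of its joins is between sibling clades. Indeed, the parents of the two joined clades are pending, so each parent must contain both clades.

By Lemma 9, $\mu\log n=o(1)$. At the end of the first phase, (12) therefore gives

$$d(U,V)=\mathbb E_{UV}D(i,j)+o(1)$$

for all distinct clusters. The numbers $\mathbb E_{UV}D(i,j)$ are the path distances of a binary tree. It is obtained from $T$ by replacing each cluster with a leaf, and lengthening its edge by the mean distance from the top of the clade to its leaves. With the root suppressed, all its edges have length at least $\ell_0$.

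The rest of the run is a run of neighbor-joining on the matrix $d(U,V)$. By Theorem 1 it returns this tree. Hence $W=0$.

**Case 2: $\gamma<c^*$.** From now on, *tainted* refers to $B_2$, starting from the end of the first phase. Call a clade *large* if, at some stage of the run, it contains at least $\eta m$ of the $m$ current clusters.

There are $O(\log^4n)$ large clades. Indeed, the number of clusters inside a fixed clade never increases. So a large clade contains at least $\eta m/2$ clusters at one of the $O(\log n)$ stages with $m=\lceil n/2^j\rceil$. At each of these stages, each of the $O(\log n)$ levels has at most $2/\eta$ such clades.

Call a clade *safe* if it is not $B_1$-marked, not $B_2$-marked, and not large. Subclades of safe clades are safe. By (9) and Lemma 9, all but $n^{\phi(\gamma)+o(1)}$ clades are safe. Put $m_0=\lceil(\mu+1)/\eta\rceil$, so that $m_0\le n^{\phi(\gamma)+o(1)}$.

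**Claim 5.** *No safe clade is broken at a stage with $m\ge m_0$.*

*Proof of Claim 5.* Lemma 8 covers the first phase. At a later stage with $m\ge m_0$, we have $\omega(B_2)\le\mu/m\le\eta$ and $M/m=o(1)$. For untainted $U,V$, take independent $i\sim\nu_U$, $j\sim\nu_V$, and $z\sim\omega$. Lemma 1(i) and (12) give

$$q(U,V)=\mathbb E\big[D(i,j)-D(i,z)-D(j,z)\big]+o(1)=-2\,\mathbb E\,D\big(z,P(i,j)\big)+o(1),\tag{13}$$

where $D(z,P)$ is the distance from $z$ to the path $P$.

Suppose that such a stage has the first join to break a safe clade $w$, with $U$ inside $w$ and $V$ outside. By Lemma 7, some subclade $w'$ of $w$ has current clusters $U',V'$ as its children. All of $U,V,U',V'$ are untainted.

Every path from $U$ to $V$ passes through the parent of $w$. The edge above $w$ has length at least $\ell_0/2$, even if it ends at the root. So for $z\notin w$ and leaves $i,j,i',j'$ in $U,V,U',V'$, respectively,

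$$D\big(z,P(i,j)\big)\le D(z,w')-\ell_0/2=D\big(z,P(i',j')\big)-\ell_0/2.$$

Since $w$ is pending and not large, $\omega(w)<\eta$. The leaves $z\in w$ thus contribute $o(1)$ to (13). We obtain

$$q(U,V)\ge q(U',V')+\ell_0-o(1),$$

contradicting the choice of $U,V$. ∎

When $m_0$ clusters remain, fewer than $m_0$ clades are pending, because any two clades are nested or disjoint. By Claim 5, every other safe clade has been a cluster, and so appears in the output. Hence $W\le n^{\phi(\gamma)+o(1)}$. This proves (7) and Theorem 4. ∎

## 6. THE PERFORMANCE OF NEIGHBOR-JOINING ON YULE–HARDING TREES

Theorems 3 and 4, with the trivial bound $W\le n$ at $\alpha=4$, give our main result.

**Theorem 5.** *Fix $0<f\le g<1/2$ and $\alpha\ge0$, and put $\lambda=-\log(1-2g)$. Let $k=n^{2\lambda\alpha+o(1)}$ sites, with $k\to\infty$, evolve under the Neyman 2-state model on a Yule–Harding tree. Let $W$ be the number of edges missed by neighbor-joining on the distances (3). If every mutation probability equals $g$, then whp:*

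(i) *$W\ge n/6000$ if $\alpha<4$;*

(ii) *$W=n^{\phi(\alpha-2)+o(1)}$ if $4\le\alpha<c^*+2$;*

(iii) *$W=0$ if $\alpha>c^*+2$.*

*Statement (iii) and the upper bound in (ii) hold for all mutation probabilities in $[f,g]$.*

For comparison with (1), both subtrees of the root have at least $n/\log n$ leaves whp. A Yule–Harding tree on $N$ leaves has height $(c^*+o(1))\log N$ whp [6], so $\mathrm{diam}(T)=(2c^*+o(1))\log n$. Table 1 lists the resulting sequence lengths. Each threshold refers to the worst assignment of mutation probabilities in $[f,g]$.

**TABLE 1. Sequence Length on Yule–Harding Trees for Fixed $f$ and $g$**

| Method and goal | Sequence length | Status |
|---|---|---|
| Dyadic closure, all edges | power of $\log n$ | sufficient [7] |
| Neighbor-joining, all but $o(n)$ edges | $n^{8\lambda+o(1)}$ | threshold |
| Neighbor-joining, all edges | $n^{(12.622\ldots)\lambda+o(1)}$ | threshold |
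| Neighbor-joining, all edges, by (1) | $n^{(17.244\ldots)\lambda+o(1)}$ | sufficient [1] |

For example, when $g=0.05$ the three exponents are about $0.84$, $1.33$, and $1.82$.

For equal mutation probabilities and $c^*+2<\alpha<2c^*$, the most distant pair of leaves has $\sqrt k\,\theta_{ij}\to0$. Those two sequences, taken alone, cannot be distinguished from independent ones. Neighbor-joining uses their estimated distance and still recovers the whole tree.

## 7. SUMMARY

On Yule–Harding trees, with mutation probabilities in a fixed interval and the distances (3), the diameter in (1) can be replaced, up to $o(\log n)$, by the height of the tree plus the level of a typical leaf. No smaller multiple of $\log n$ will do. At the polylogarithmic lengths that suffice for dyadic closure, neighbor-joining misses a positive fraction of the edges even when all edges have the same mutation probability.

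We have not located the thresholds more precisely than a factor $n^{o(1)}$, nor tried to optimize the constant $1/6000$. It would be interesting to find the corresponding thresholds when the mutation probabilities are drawn at random.

## REFERENCES

[1] K. Atteson, The performance of neighbor-joining methods of phylogenetic reconstruction, *Algorithmica* 25 (1999), 251–278.

[2] V. Bentkus, On the dependence of the Berry–Esseen bound on dimension, *J. Statist. Plann. Inference* 113 (2003), 385–402.

[3] B. Chauvin, T. Klein, J.-F. Marckert, and A. Rouault, Martingales and profile of binary search trees, *Electron. J. Probab.* 10 (2005), 420–435.

[4] F. R. K. Chung, R. L. Graham, and R. M. Wilson, Quasi-random graphs, *Combinatorica* 9 (1989), 345–362.

[5] C. Daskalakis, E. Mossel, and S. Roch, Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture, *Probab. Theory Related Fields* 149 (2011), 149–189.

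[6] L. Devroye, A note on the height of binary search trees, *J. ACM* 33 (1986), 489–498.

[7] P. L. Erdős, M. A. Steel, L. A. Székely, and T. J. Warnow, A few logs suffice to build (almost) all trees (I), *Random Struct. Alg.* 14 (1999), 153–184.

[8] P. L. Erdős, M. A. Steel, L. A. Székely, and T. J. Warnow, A few logs suffice to build (almost) all trees: Part II, *Theoret. Comput. Sci.* 221 (1999), 77–118.

[9] O. Gascuel and M. Steel, Neighbor-joining revealed, *Mol. Biol. Evol.* 23 (2006), 1997–2000.

[10] O. Gascuel and M. Steel, A 'stochastic safety radius' for distance-based tree reconstruction, *Algorithmica* 74 (2016), 1386–1403.

[11] J. Jabbour-Hattab, Martingales and large deviations for binary search trees, *Random Struct. Alg.* 19 (2001), 112–127.

[12] M. R. Lacey and J. T. Chang, A signal-to-noise analysis of phylogeny estimation by neighbor-joining: insufficiency of polynomial length sequences, *Math. Biosci.* 199 (2006), 188–215.

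[13] R. Mihaescu, D. Levy, and L. Pachter, Why neighbor-joining works, *Algorithmica* 54 (2009), 1–24.

[14] E. Mossel, Distorted metrics on trees and phylogenetic forests, *IEEE/ACM Trans. Comput. Biol. Bioinform.* 4 (2007), 108–116.

[15] S. Roch, Phase transition in distance-based phylogeny reconstruction, arXiv:1108.5781, 2011.

[16] N. Saitou and M. Nei, The neighbor-joining method: a new method for reconstructing phylogenetic trees, *Mol. Biol. Evol.* 4 (1987), 406–425.

[17] J. A. Studier and K. J. Keppler, A note on the neighbor-joining algorithm of Saitou and Nei, *Mol. Biol. Evol.* 5 (1988), 729–731.
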